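# Dying Experts with Noisy Lifetimes: The Price of an Unknown Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dying experts problem with $K$ experts, $m$ deaths and $T$ rounds, the minimax ranking regret has order $\sqrt{mT\log K}$ when the order of dying is unknown and $\sqrt{T(m+\log K)}$ when it is known. We determine how much of this gap remains when the adversary controls each death time only up to a random delay. For every delay law that puts half of its mass on some $T$ consecutive values, the minimax regret is $\Theta(\min\{T,\sqrt{T(m+b\log K)}\})$, where $b$ is determined by the concentration function of the law. Since $b\ge\sqrt{m/2}$, no such noise removes a term of order $m^{1/4}\sqrt{T\log K}$. On the other hand, delays spread uniformly over $\log^2K$ average gaps between deaths already yield the known-order rate, although the learner is told nothing about the order. We also give tight bounds when the adversary chooses the delay laws. The existing algorithms provably gain nothing from the noise, and we present a linear-time algorithm that is optimal for all unimodal laws.

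## 1 Introduction

In decision-theoretic online learning (Freund and Schapire, 1997), Learner repeatedly spreads probability over $K$ experts and Nature assigns losses to them. Shayestehmanesh, Azami and Mehta (2019) introduced the *dying experts* version of this game, in which experts are withdrawn permanently. Their main example is an expert that is disqualified after being found to discriminate. Learner competes with the best ordering of the experts, where an ordering always follows its first surviving member.

They showed that an unknown order of dying costs a factor of up to $\sqrt{\log K}$ in regret. Their lower bound uses exact timing: an expert performs well for a short while and dies just as its good run ends. An ordering collects the run and moves on, while Learner must search for the next good expert. Exact timing is a strong power. If disqualification requires a random audit, for example, an expert dies some random time after it becomes liable.

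We ask how far the unknown-order bound can be improved without this power. Nature still chooses the losses, the experts that die and their nominal death times, all adaptively. Each death is then postponed by an independent random delay. Learner does not see the nominal times, and all $K!$ orders remain possible.

The answer comes from a trade-off. To have some good expert die at the right moment, Nature must make a whole team of experts good at once. Learner can remember the team, so its survivors are cheap to find a second time. Nature therefore runs out of hidden experts well before the $m$-th death.

**Contributions.** We define an effective number of nights $b$ for every delay law. Our main result is a lower bound in terms of $b$ (Theorem 1), together with a matching upper bound (Theorem 2). We prove a stronger lower bound when Nature may choose any delay laws with small atoms (Theorem 3). We show that the two unknown-order strategies of Shayestehmanesh et al., Resetting-Hedge and Hedge over all orderings, retain regret of order $\sqrt{mT\log K}$ for every delay law (Theorem 4). Finally, we give an algorithm with $O(K)$ time per round that matches Theorem 1 for unimodal laws and also matches Theorem 3 (Theorems 5 and 6).

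The table lists the resulting minimax rates, each capped at $T$. Here $\mu=\min\{m,T/w\}$.

| Delays | Minimax ranking regret |
|---|---|
| None (Shayestehmanesh et al., 2019) | $\sqrt{mT\log K}$ |
| A common law | $\sqrt{T(m+b\log K)}$ |
| Uniform on $w$ consecutive values | $\sqrt{T(m+\sqrt{m\mu}\,\log K)}$ |
| The law most favorable to Learner | $\sqrt{mT}+m^{1/4}\sqrt{T\log K}$ |
| Chosen by Nature, with atoms at most $1/w$ | $\sqrt{T(m\log(e\mu)+\sqrt{m\mu}\,\log K)}$ |

Results that are only sketched in the main text are proved in full in the appendix.

## 2 Background and related work

In round $t$, both players see the set $E_a^t\subseteq[K]$ of alive experts. Learner plays a distribution $p_t$ on $E_a^t$, observes losses $\ell_{i,t}\in[0,1]$ for $i\in E_a^t$, and suffers $\hat\ell_t=\sum_i p_{i,t}\ell_{i,t}$. For an ordering $\pi$ of $[K]$, let $\sigma^t(\pi)$ be its first expert in $E_a^t$. The ranking regret is
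$$R_\Pi=\sum_{t=1}^T\hat\ell_t-\min_\pi\sum_{t=1}^T\ell_{\sigma^t(\pi),t}.$$
A round after which some expert dies is a *night*.

Nature may secretly *mark* at most $m$ experts. Marking expert $i$ at the end of round $t$ gives it the date $\theta_i=t$. To avoid boundary effects, Nature may also mark experts before play, with any integer dates $\theta_i\le0$. A marked expert has a delay $Z_i\in\{0,1,2,\dots\}$ and is alive in round $t$ exactly when
$$t\le D_i:=\theta_i+Z_i .$$
Unmarked experts never die. Delays are drawn independently, and neither player sees them in advance. Nature's choices may depend on private randomness and on all earlier play.

We consider two versions of the game.

* **A common delay law.** All delays have a law $\nu$ known to Learner. We write $\mathcal R_\nu$ for the minimax value of $\mathsf E R_\Pi$. The point mass at zero gives the original unknown-order game with at most $m$ deaths.
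* **Delay laws chosen by Nature.** An integer $w\in[T]$ is given. When marking an expert, Nature secretly chooses its delay law among those with all atoms at most $1/w$. We write $\mathcal R_w^{\rm adv}$ for the minimax value.

We assume $1\le m<K$ and $m\le T$. Logarithms are natural, and all implied constants are universal. Our lower bounds use oblivious strategies for Nature, and our upper bounds hold against adaptive ones. We use the following *static bound*: with no deaths, the minimax regret is $\Omega(\min\{T,\sqrt{T\log K}\})$ (Shayestehmanesh et al., 2019, Theorem 2).

**Related work.** Kleinberg et al. (2010) found the minimax ranking regret for general sleeping experts, and Kanade and Steinke (2014) gave evidence that it cannot be attained efficiently. Later work considers approximate regret (Emamjomeh-Zadeh et al., 2021) and per-action regret (Nguyen and Mehta, 2024). Kanade et al. (2009) and Neu and Valko (2014) study random availability that is drawn afresh in each round. Mortal bandits (Chakrabarti et al., 2008; Tracà et al., 2019) have permanent deaths but stochastic rewards. To our knowledge, the best previous upper bound for our game is the $O(\sqrt{mT\log K})$ bound of Shayestehmanesh et al. Our lower bounds borrow their idea of dividing time into separate games that are linked by deaths.

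Our two versions follow the two usual forms of smoothed online learning. Rakhlin et al. (2011) add noise to the adversary's moves, and Haghtalab et al. (2021) let an adaptive adversary choose distributions of bounded density. Here only the death times are smoothed.

Our algorithm is related to tracking with long-term memory (Bousquet and Warmuth, 2002; Koolen et al., 2012; Robinson and Herbster, 2021). Like that of Zheng et al. (2019), it multiplies a slowly changing weight by a quickly changing one. The bounds in that literature save when the comparator returns to an earlier expert. An ordering never does so, and we need a different guarantee.

## 3 Effective number of nights

For real $h>0$, the concentration function of $\nu$ is
$$Q(h)=\max_{a}\nu\big([a,a+h)\big).$$
The maximum is attained at an integer $a\ge0$, and $Q(ch)\le\lceil c\rceil Q(h)$. **Throughout, we assume $Q(T)\ge1/2$**, so that Nature can make a marked expert die during the game with probability at least $1/2$.

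Suppose Nature wants a death in each of $j$ windows of length about $T/j$, and reserves a separate team for each window. A team needs about $1/Q(T/j)$ members, so the marks suffice only if $j\lesssim mQ(T/j)$. We therefore define the *effective number of nights* as
$$b=\min\{j\in\{1,2,\dots\}: mQ(T/j)\le j\}.$$

**Lemma 1.** *We have $\sqrt{m/2}\le b\le m$. If $\nu$ is uniform on $w\le T$ consecutive integers, then $b=\Theta(\sqrt{m\mu})$, where $\mu=\min\{m,T/w\}$.*

*Proof.* The value $j=m$ qualifies, and $b\ge mQ(T/b)\ge mQ(T)/b\ge m/(2b)$.

For the uniform law and $j\le m\le T$, we have $\min\{1,T/(jw)\}\le Q(T/j)\le 2T/(jw)$. The first inequality gives $b\ge\min\{m,\sqrt{mT/w}\}$. The second gives $b\le\min\{m,\lceil\sqrt{2mT/w}\rceil\}$. ∎

## 4 Regret bounds for noisy lifetimes

### 4.1 A common delay law

**Theorem 1.** *For every delay law $\nu$,*
$$\mathcal R_\nu=\Omega\Big(\min\big\{T,\sqrt{T(m+b\log K)}\big\}\Big).$$

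*Proof sketch.* For the term $m$, split the experts into two camps, each with a shared loss. Deaths in both camps are frequent enough that an ordering can choose between the camps $\Omega(m)$ times.

For the term $b\log K$, use $\Omega(b)$ phases and give each a secret team. The team is slightly better than the other experts in the first half of its phase, and one member is likely to die in the second half. Whenever $b\log K>m$, teams have size $O(\log K)$, which makes them about as hard to find as single experts. ∎

For the upper bound, put $r_{i,t}=\hat\ell_t-\ell_{i,t}$ when $i$ is alive and $r_{i,t}=0$ otherwise. Given $\eta>0$, define the *streak* of expert $i$ by
$$Y_{i,t}=\max_{0\le s\le t}\sum_{u=s+1}^t(\eta r_{i,u}-2\eta^2).$$
Equivalently, $Y_{i,0}=0$ and $Y_{i,t}=(Y_{i,t-1}+\eta r_{i,t}-2\eta^2)_+$, which is the CUSUM recursion of Page (1954). With exact timing, Nature can kill an expert at the peak of its streak. With noise, only averages of the streak matter.

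**Lemma 2.** *Suppose a deterministic Learner guarantees, on every sequence of losses and alive sets, that*
$$Y_{i,T}\le L\qquad\text{and}\qquad\sum_{t=1}^{T-1}\nu'(t-\theta)\,Y_{i,t}\le A$$
*for every expert $i$, every integer $\theta$ and every permitted delay law $\nu'$. Then, in either version of the game, $\mathsf E R_\Pi\le2\eta T+(mA+L)/\eta$.*

*Proof.* An ordering divides $[T]$ into intervals on which it follows distinct experts. Each interval except the last ends at the death time of its expert. Hence
$$\eta R_\Pi\le2\eta^2T+L+\sum_{i:\,1\le D_i<T}Y_{i,D_i}.$$

Generate each delay $Z_j$ from an independent uniform variable $U_j$. Fix $i$, and condition on Nature's private randomness and on all $U_j$ with $j\ne i$. Consider the run in which $i$ is kept alive forever, extending Nature's strategy arbitrarily if this history is impossible. This run does not depend on $U_i$. It determines whether $i$ is marked, its date $\theta$, its law $\nu'$, and a streak sequence $Y^\circ_{i,t}$.

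If $i$ is unmarked in this run, the real game is identical to it. Otherwise the two agree through round $\theta+Z_i$, so $i$ receives the same mark in the real game. The conditional expectation of its term in the sum is then
$$\sum_{t=1}^{T-1}\nu'(t-\theta)Y^\circ_{i,t}\le A.$$
Thus the sum has expectation at most $A\sum_i\Pr(i\text{ is marked})\le mA$. ∎

**Theorem 2.** *For every delay law $\nu$, we have $\mathcal R_\nu=O\big(\sqrt{T(m+b\log K)}\big)$.*

*Proof sketch.* Learner can ensure that no streak lasts longer than about $\tau=\eta^{-2}\log K$ rounds. For a random walk, streaks truncated to this length are independent at times more than $\tau$ apart. Their $\nu$-average therefore concentrates like an average of $1/Q(\tau)$ independent variables. A potential argument turns this into a guarantee for all $K$ experts and all dates, with $A=O(1+Q(\tau)\log K)$. ∎

Together with Lemma 1, these theorems describe how much noise can help.

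**Corollary 1.** *Suppose $T\ge m\log K$.*

1. *The smallest value of $\mathcal R_\nu$ over all delay laws has order $\sqrt{mT}+m^{1/4}\sqrt{T\log K}$. The uniform law on $T$ consecutive values attains this order.*
2. *For the uniform law on $w=\lambda T/m$ consecutive values, with $1\le\lambda\le m$,*
$$\mathcal R_\nu=\Theta\left(\sqrt{mT\Big(1+\frac{\log K}{\sqrt\lambda}\Big)}\right).$$

For $m=K-1$, the regret thus has the known-order rate $\sqrt{KT}$ if and only if $\lambda=\Omega(\log^2K)$.

### 4.2 Delay laws chosen by Nature

If Nature chooses a different law for each expert, it can scatter that expert's possible death times over the whole game. This forces an additional term.

**Theorem 3.** *With $\mu=\min\{m,T/w\}$,*
$$\mathcal R_w^{\rm adv}=\Omega\Big(\min\Big\{T,\sqrt{T\big(m\log(e\mu)+\sqrt{m\mu}\,\log K\big)}\Big\}\Big).$$

*Proof sketch.* In each of $\Omega(m)$ phases, color the experts at random with $\Theta(\mu)$ colors and make one color good. An expert can die only in phases where it has the good color. These phases contain enough rounds to keep every atom below $1/w$. ∎

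Theorem 6 gives the matching upper bound. For $m=K-1$ and $T\ge m\log K$, the known-order rate now requires $w=\Omega(T)$. With a common uniform law, $w$ of order $T\log^2K/K$ was enough.

### 4.3 Existing strategies

Resetting-Hedge restarts Hedge after every night. Hedge-Perm-Unknown (HPU) simulates Hedge on all $K!$ orderings with a uniform prior. Neither benefits from the noise.

**Theorem 4.** *For every delay law $\nu$, Nature can force expected regret $\Omega(\min\{T,\sqrt{mT\log K}\})$ on*

1. *any strategy that ignores all losses up to and including the most recent night;*
2. *HPU with any constant learning rate, even one tuned to $K$, $m$, $T$ and $\nu$.*

## 5 An efficient algorithm

### 5.1 Streaks and reputations

Our algorithm keeps two numbers per expert: its streak $Y$ and a *reputation* $X$. Reputation rises while the streak is high and otherwise decays slowly. An expert with a high reputation receives weight quickly, which keeps its next streak low.

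> **Algorithm 1: Streak-Reputation (SR)**
>
> Parameters: $0<\eta\le1/5$ and $\rho\ge1$. Put $L=2\log\big(4K\rho(1+\eta^2T)\big)$ and $X_{i,0}=Y_{i,0}=0$.
>
> For $t=1,\dots,T$:
>
> 1. For all $i$, set $X_{i,t}=\Big(X_{i,t-1}+\frac{\eta^2}{2\rho L}\big(\min\{e^{Y_{i,t-1}},\rho L\}-4\big)\Big)_+$.
> 2. Play $p_{i,t}\propto e^{X_{i,t}}(e^{Y_{i,t-1}}-1)$ on $E_a^t$, or play uniformly on $E_a^t$ if all these weights vanish.
> 3. For all $i$, set $Y_{i,t}=(Y_{i,t-1}+\eta r_{i,t}-2\eta^2)_+$.

Each round takes $O(K)$ arithmetic operations and exponentials.

**Theorem 5.** *On every sequence of losses and alive sets, SR satisfies $Y_{i,t}\le L$ for all $i$ and $t$. Moreover, for every $i$ and every interval $I\subseteq[T-1]$,*
$$\sum_{t\in I}(Y_{i,t}-\log\rho)_+\le\frac{4|I|}{\rho}+\frac{2L^2}{\eta^2}.$$

*Proof.* Let $\psi(y)=e^y-y$. This function is minimized at zero, and $e^y/2\le\psi(y)\le e^y$ for $y\ge0$. Define
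$$\Phi_{i,t}=e^{X_{i,t}}\big(\rho L+\psi(Y_{i,t})\big).$$

Fix $i$ and $t$, and write $y=Y_{i,t-1}$ and $\delta=\eta r_{i,t}-2\eta^2\in[-1.4\eta,\eta]$. The quantity $e^\delta-1-\delta$ is at most $\delta^2$ for $0\le\delta\le1$ and at most $\delta^2/2$ for $\delta<0$. In both cases it is at most $\eta^2$, so
$$\psi(Y_{i,t})\le\psi(y+\delta)\le\psi(y)+\eta r_{i,t}(e^y-1)-\eta^2(e^y-2).$$
With $V=\rho L+\psi(y)$ and $u=\eta^2(e^y-2)/V$, this gives
$$\Phi_{i,t}\le e^{X_{i,t}}V(1-u)+\eta r_{i,t}\,e^{X_{i,t}}(e^y-1).\tag{1}$$

Since $\rho L\le V\le\rho L+e^y$,
$$u\ge\eta^2\Big(\frac{e^y}{\rho L+e^y}-\frac{2}{\rho L}\Big)\ge\frac{\eta^2}{2\rho L}\big(\min\{e^y,\rho L\}-4\big).$$
If $X_{i,t}>0$, it follows that $X_{i,t}\le X_{i,t-1}+u$. The first term of (1) is then at most $e^{X_{i,t}-u}V\le\Phi_{i,t-1}$. If $X_{i,t}=0$, that term is at most $V+\eta^2\le\Phi_{i,t-1}+\eta^2$.

The second terms of (1) sum to zero over $i$, by step 2 and because dead experts have $r_{i,t}=0$. Thus $\sum_i\Phi_{i,t}\le K(\rho L+1+\eta^2T)$, and
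$$e^{X_{i,t}+Y_{i,t}}\le2\Phi_{i,t}\le2K\rho(1+\eta^2T)(L+1)=\tfrac12e^{L/2}(L+1)\le e^L.$$
Hence both $X_{i,t}$ and $Y_{i,t}$ lie in $[0,L]$.

Summing the increments in step 1 over the rounds $t+1$ with $t\in I$ now gives
$$\sum_{t\in I}\min\{e^{Y_{i,t}},\rho L\}\le4|I|+2\rho L^2/\eta^2.$$
Divide by $\rho$ and use $(y-\log\rho)_+\le\min\{e^y/\rho,L\}$ for $y\le L$. ∎

### 5.2 Optimal regret

Call $\nu$ *unimodal* if each level set $\{z:\nu(z)>y\}$ is an interval of integers. Uniform, geometric, binomial and Poisson laws are examples.

**Theorem 6.** *In each of the following cases, if $S\le T$, then SR with $\eta=\frac15\sqrt{S/T}$ has expected regret $O(\sqrt{TS})$.*

1. *The common law $\nu$ is unimodal, $S=m+b\log K$, and $\rho=1$.*
2. *Nature chooses the laws, $S=m\log(e\mu)+\sqrt{m\mu}\,\log K$, and $\rho=\mu$.*

If $S>T$, the trivial bound $R_\Pi\le T$ is already optimal up to a constant.

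*Proof.* In both cases $S\le2K^2$ and $\rho\le K$, so $L=O(\log K)=O(S)$. By Lemma 2, it suffices to find a valid $A$ with $mA=O(S)$.

*Case 1.* Let $\tau=\lceil L/\eta^2\rceil=O(T/b)$. The two bounds of Theorem 5 show that, for any finite interval $I$ of integers,
$$\sum_{t\in I\cap[T-1]}Y_{i,t}\le4|I|+2L\min\{|I|,\tau\}.$$
Apply this to $I_y=\{t:\nu(t-\theta)>y\}$ and integrate over $y>0$. The integral of $|I_y|$ is one. The integral of $\min\{|I_y|,\tau\}$ is the sum of the $\tau$ largest atoms of $\nu$, which equals $Q(\tau)$ by unimodality. So $A=4+2LQ(\tau)$ is valid. Finally, $mQ(\tau)=O(mQ(T/b))=O(b)$.

*Case 2.* If $\mu=m$, take $A=L$. Otherwise $\rho=\mu=T/w$. Apply Theorem 5 with $I=[T-1]$. Since all atoms are at most $1/w$, we may take
$$A=\log\mu+4+\frac{2L^2}{\eta^2w}.$$
The last term contributes $O(m\mu\log^2K/S)=O(S)$ to $mA$. ∎

### 5.3 Extensions

**Unknown parameters.** Learner need not know $m$, $w$ or the unimodal law $\nu$. Run one copy of SR for each pair of powers of two $1\le S\le\min\{T,2K^2\}$ and $1\le\rho\le K$. Each copy computes $r_{i,t}$ from its own play. Combine the $O(\log^2K)$ copies with Hedge, which adds $O(\sqrt{T\log K})$ regret.

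The combined play is a function of the losses and alive sets, so any strategy of Nature against it is also a strategy against each copy. Rounding $S$ and $\rho$ down to powers of two changes only the constants in Theorem 6.

**Orderings that switch rarely.** Since $Y_{i,t}\le L$, the regret of SR against an ordering that changes experts $l$ times is at most $2\eta T+(l+1)L/\eta$. The combined algorithm therefore keeps the $O(\sqrt{T(l+1)\log K})$ guarantee of Shayestehmanesh et al. on every sequence, with or without noise.

## 6 Conclusion

With noisy lifetimes, the $\log K$ cost of an unknown order is paid once per effective night. The number of effective nights ranges from order $\sqrt m$ to $m$ and is determined by the concentration function of the delay. Attaining the optimal rate requires retaining information across nights.

Our strategy for laws that are not unimodal is explicit, but we have not shown it to be efficient. It would also be interesting to find the corresponding rates under bandit feedback.

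## A Proofs of the lower bounds in Section 4

### A.1 Common constructions

For integers $k\ge2$ and $n\ge1$, put $\varepsilon(k,n)=\min\{1/2,\sqrt{\log k/(8n)}\}$. The next lemma is a standard second-moment bound.

**Lemma 3.** *Let $J$ be uniform on $[k]$. Given $J$, draw a table of independent bits with $k$ rows and at most $n$ columns. The bits in row $J$ have mean $1/2-\varepsilon(k,n)$, and the others are fair. If $v$ is a nonnegative vector computed from the table and $\sum_jv_j\le1$, then $\mathsf Ev_J\le k^{-1/4}$.*

*Proof.* Let $\mathsf E_0$ refer to a table of fair bits, and let $\Lambda_j$ be the likelihood ratio for $J=j$. Then $\mathsf E_0\Lambda_j^2\le(1+4\varepsilon(k,n)^2)^n\le\sqrt k$. By Cauchy–Schwarz,
$$\mathsf Ev_J=\frac1k\mathsf E_0\sum_j\Lambda_jv_j\le\frac1k\Big(\sum_j\mathsf E_0\Lambda_j^2\Big)^{1/2}\Big(\mathsf E_0\sum_jv_j^2\Big)^{1/2}\le k^{-1/4}.\qquad∎$$

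**Phases.** Given an integer $1\le B\le T/2$, let $n=\lfloor T/(2B)\rfloor$. Divide the first $2Bn$ rounds into $B$ phases, each consisting of $n$ *active* rounds followed by $n$ *quiet* rounds. Unless stated otherwise, all losses outside active rounds are zero. We have
$$Bn\ge T/4,\qquad \varepsilon(k,n)\,T\ge\tfrac12\min\{T,\sqrt{BT\log k}\}.\tag{2}$$

**Relay orderings.** Suppose that, for each phase $s$ in some set, we select an expert $i_s$ whose death time is a quiet round of phase $s$. List the selected experts by increasing $s$, followed by the remaining experts by index. This *relay ordering* follows $i_s$ in all active rounds of phase $s$, because $i_s$ is then alive and its predecessors are dead.

**The two-camp schedule.** Suppose $m\ge200$, and take $B=\lfloor m/200\rfloor$, so that $n\ge50T/m$. The even and odd experts form camps 0 and 1. Choose an integer $a\ge0$ with $\nu([a,a+T))\ge1/2$. Mark the first $2\lfloor m/4\rfloor$ experts, with independent dates uniform on $\{2-a-T,\dots,T-a\}$.

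Their death times are independent, and $\Pr(D_i=t)\ge1/(4T)$ for every $t\in[T]$. Each camp has at least $m/5$ marked members. So, for either camp and any fixed set of $n$ rounds,
$$\Pr(\text{the camp has no death time in these rounds})\le\exp\Big(-\frac m5\cdot\frac n{4T}\Big)\le e^{-5/2}<\frac18.\tag{3}$$

In the proofs below, Nature's strategy does not depend on Learner's random bits. We may therefore take Learner to be deterministic.

### A.2 Proof of Theorem 1

We prove separate bounds for the two terms.

**The bound $\Omega(\sqrt{mT})$.** If $m<200$, use the static bound. Otherwise use the two-camp schedule. In each active round, an independent fair coin gives one camp loss 0 and the other loss 1. Learner's expected loss is $Bn/2$.

Call a phase successful if both camps have a death time among its quiet rounds. By (3), this has probability at least $3/4$. In each successful phase, select such a dying expert from the camp with the smaller loss in that phase, and form the relay ordering.

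Condition on the death times, which are independent of the coins. In a successful phase, the ordering has expected loss $n/2-\Omega(\sqrt n)$, by Khintchine's inequality. In any other phase its expected loss is $n/2$, because the ordering does not depend on the coins of that phase. The expected regret is therefore $\Omega(B\sqrt n)=\Omega(\sqrt{mT})$.

**The bound $\Omega(\min\{T,\sqrt{bT\log K}\})$.** If $b<8$, use the static bound. If $b\log K\le m$, or if $K$ is below a universal constant, use the bound just proved and $b\le m$. We may thus assume that $b\ge8$, that $m/b<\log K$, and that $K$ is large.

Take $B=\lfloor b/8\rfloor$. Then $n\ge2T/b\ge T/(b-1)$, and the minimality of $b$ gives
$$Q(n)>\frac{b-1}{m}\ge\frac b{2m}.$$
Let $g=\lceil2m/b\rceil\le3m/b<3\log K$. Create $B$ teams with $g$ positions each, and fill the positions with distinct experts uniformly at random. This uses $Bg\le3m/8$ experts.

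Choose an integer $a\ge0$ with $\nu([a,a+n))=Q(n)$, and give each member of team $s$ the date $(2s-1)n+1-a$. Each member's death time is then a quiet round of phase $s$ with probability $Q(n)$. Since $gQ(n)\ge1$, this happens for some member with probability at least $1-1/e>1/2$.

Put $k=K-Bg+1\ge K/2$ and $\varepsilon=\varepsilon(k,n)$. In the active rounds of phase $s$, losses are independent bits. They have mean $1/2-\varepsilon$ on team $s$ and mean $1/2$ elsewhere.

Select a member of team $s$ that dies in a quiet round of phase $s$ whenever one exists. The resulting relay ordering depends only on the teams and the delays. Its expected loss is at most $Bn(1/2-\varepsilon/2)$.

To bound Learner's loss, fix an active round $t$ of phase $s$ and a position in team $s$. Let $J$ be the expert in this position. Condition on the occupants of all other positions and on the delays attached to all positions. Then $J$ is uniform on a pool of $k$ experts, whose other members are unmarked. Condition also on all loss bits except those of the pool in phase $s$. These bits are independent of $J$.

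Let $v$ be the distribution that Learner would play in round $t$ if the whole pool had stayed alive, restricted to the pool. It is a function of the pool's earlier bits in phase $s$. If $J$ is alive in round $t$, then $p_{J,t}=v_J$, and otherwise $p_{J,t}=0$. Lemma 3 gives $\mathsf Ep_{J,t}\le k^{-1/4}$.

Learner's expected weight on team $s$ is thus at most $gk^{-1/4}\le3(K/2)^{-1/4}\log K\le1/4$. Its expected loss is at least $Bn(1/2-\varepsilon/4)$. The expected regret is at least $\varepsilon Bn/4$, and (2) completes the proof. ∎

### A.3 Proof of Theorem 3

Nature may always choose the uniform law on $\{0,\dots,w-1\}$. Theorem 1 and Lemma 1 therefore give the terms $m$ and $\sqrt{m\mu}\log K$. It remains to prove the bound $\Omega(\min\{T,\sqrt{mT\log\mu}\})$ when $\mu\ge1024$.

Put $k=\lfloor\mu/4\rfloor\ge256$, $B=\lfloor m/3\rfloor\ge k$, and $\varepsilon=\varepsilon(k,n)$. For each phase $s$, draw a color in $[k]$ for every expert and a good color $J_s\in[k]$, all independently and uniformly. An expert is *good* in phase $s$ if it has color $J_s$. Over all experts and phases, these events are independent and have probability $1/k$.

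In each active round of phase $s$, draw one bit per color and give it as the loss to all experts of that color. The bit has mean $1/2-\varepsilon$ for $J_s$ and is fair for the other colors.

Mark the first $m$ experts with date zero. Given the colors, the delay law of a marked expert is defined by the following experiment. Go through the phases in which it is good. In each one, if it has survived so far, it dies with probability $k/B$ at a uniformly chosen quiet round. If it survives them all, its delay is uniform on $\{T+1,\dots,T+w\}$. This law is permitted, because
$$\frac{k}{Bn}\le\frac{4k}{T}\le\frac1w.$$

After averaging over the colors, the death times are independent. Each lies among the quiet rounds of phase $s$ with probability $(1-1/B)^{s-1}/B\ge1/(eB)$. Some expert therefore dies there with probability at least $1-e^{-3/e}>1/2$, and any such expert is good in phase $s$. The relay ordering has expected loss at most $Bn(1/2-\varepsilon/2)$.

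The alive set does not change during the active rounds of phase $s$. This set, the earlier history and the experts' colors in phase $s$ are jointly independent of $J_s$. Condition on them and apply Lemma 3 to Learner's total weight on each color. Its expected weight on the good color is at most $k^{-1/4}\le1/4$. The expected regret is at least $\varepsilon Bn/4$, and (2) completes the proof. ∎

### A.4 Proof of Theorem 4

By the static bound, we may assume that $m$, and hence $K$, exceeds a large universal constant.

**Strategies that reset.** Use the marks of the two-camp schedule. Choose $J$ uniformly among the $k\ge K/2$ unmarked experts, and put $\varepsilon=\varepsilon(k,n)$. In all $T$ rounds, let the losses be independent bits, with mean $1/2-\varepsilon$ for $J$ and $1/2$ for the other experts.

Fix $t$. By (3), with probability at least $7/8$, either $t\le n$ or one of the preceding $n$ rounds is a night. On this event the strategy uses at most $n$ loss vectors. The death times are independent of $J$ and of the bits, so Lemma 3 gives $\mathsf Ep_{J,t}\le1/8+k^{-1/4}\le1/2$. The expected regret against an ordering that starts with $J$ is at least $\varepsilon T/2$. Now apply (2).

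**HPU with learning rate $\eta$.** We give two instances.

In the first, nobody is marked, so HPU is Hedge on the $K$ experts. The camps take turns receiving loss 1, while the other camp receives 0. Let $\alpha\in[1/3,2/3]$ be the initial weight of the camp that goes first. In each pair of rounds, every expert loses 1, and Learner loses
$$1+\frac{\alpha(1-\alpha)(1-e^{-\eta})}{1-\alpha+\alpha e^{-\eta}}\ge1+\tfrac29(1-e^{-\eta}).$$
If $T$ is odd, give zero losses in the last round. The regret is $\Omega(\min\{\eta,1\}T)$.

In the second, use the two-camp schedule and put $\Delta=\min\{n,\eta^{-1}\log K\}$. In each active round of phase $s$, camp $s\bmod2$ has loss 0 and the other camp has loss $\Delta/n$. By (3), a relay ordering has expected loss at most $B\Delta/8$.

Fix the death times. On any interval of rounds, the total losses of the two camps differ by at most $\Delta$. An ordering $\pi$ that changes experts $l(\pi)$ times therefore has
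$$\operatorname{loss}(\pi)\ge\tfrac\Delta2\big(B-1-l(\pi)\big).$$

List the marked experts by death time, breaking ties arbitrarily. Let $\chi_j$ indicate that $\pi$ ranks the $j$-th of them above all later ones and all unmarked experts. Then $l(\pi)\le\sum_j\chi_j$. For uniform $\pi$, these record indicators are independent, with means $1/(K-j+1)\le2/K$. There are at most $m/2$ of them. With $x=\eta\Delta/2\le\frac12\log K$, we obtain
$$\log\mathsf E_\pi e^{x\,l(\pi)}\le\frac mK(e^x-1)\le\frac mK\,xe^x\le x\sqrt m.$$

Applying Jensen's inequality in each round and telescoping gives
$$\sum_t\hat\ell_t\ge-\frac1\eta\log\mathsf E_\pi e^{-\eta\operatorname{loss}(\pi)}\ge\frac\Delta2\big(B-1-\sqrt m\big)\ge\frac{B\Delta}4.$$
The expected regret is at least $B\Delta/8=\Omega(\min\{T,\eta^{-1}m\log K\})$.

Use the first instance if $\eta\ge\sqrt{m\log K/T}$, and the second otherwise. ∎

## B Proof of Theorem 2

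Let $\xi=(\xi_1,\dots,\xi_T)$ be independent uniform signs, and write $r_i=(r_{i,1},\dots,r_{i,T})$. The next lemma combines the random-continuation potentials of Cover (1965) and Rakhlin et al. (2012) with the usual weighted-average argument (Cesa-Bianchi and Lugosi, 2006, Chapter 2).

**Lemma 4.** *Let $F:[-1,1]^T\to[0,\infty)$ be convex and nondecreasing in each coordinate. A deterministic Learner can guarantee $\sum_iF(r_i)\le K\,\mathsf EF(\xi)$ on every sequence of losses and alive sets.*

*Proof.* Put $U_t(x_1,\dots,x_t)=\mathsf EF(x_1,\dots,x_t,\xi_{t+1},\dots,\xi_T)$ and
$$d_{i,t}=\tfrac12\big(U_t(r_{i,<t},1)-U_t(r_{i,<t},-1)\big)\ge0.$$
Play proportionally to $d_{i,t}$ on the alive experts, or uniformly on them if these weights all vanish. Then $\sum_id_{i,t}r_{i,t}=0$. Convexity gives $U_t(r_{i,\le t})\le U_{t-1}(r_{i,<t})+d_{i,t}r_{i,t}$. Sum over $i$ and $t$. ∎

Let $S=m+b\log K\le K^2$. We may assume $S\le T$, since otherwise the bound is trivial. Set
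$$n=\lfloor T/S\rfloor,\quad\eta=n^{-1/2},\quad N=\lceil T/n\rceil\le3S,\quad L=\log(e^5NK^2),\quad H=\lceil L\rceil+1.$$
Thus $L$ and $H$ are $O(\log K)$. For $j\in[N]$, block $j$ consists of the rounds of $[T]$ in $((j-1)n,jn]$.

**Step 1: one block.** Let $M_j(x)$ be the maximum of zero and of the sums $\sum_{t\in I}(\eta x_t-\eta^2)$ over intervals $I\subseteq[T]$ that end in block $j$. Let $M'_j(x)\le M_j(x)$ be the same maximum with $I$ restricted to blocks $j-H+1,\dots,j$. Both functions are convex and nondecreasing. We claim that
$$\mathsf Ee^{M_j(\xi)}\le e^5.\tag{4}$$

Let $V$ be the maximum of zero and of the same sums over intervals ending at $(j-1)n$. Let $W$ be the largest absolute partial sum of $\eta\xi_t$ from the start of block $j$ within that block. Then $M_j(\xi)\le V+2W$, and $V$ and $W$ are independent.

Since $\cosh(2\eta)\le e^{2\eta^2}$, the process $\exp(2\sum(\eta\xi_t-\eta^2))$, with the sum taken backward from $(j-1)n$, is a supermartingale. Hence $\Pr(V\ge y)\le e^{-2y}$ and $\mathsf Ee^V\le2$. Doob's $L^2$ inequality, applied to the exponential of the absolute partial sum, gives $\mathsf Ee^{2W}\le8\cosh(2\eta)^n\le8e^2$. As $16e^2<e^5$, this proves (4).

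**Step 2: averages over blocks.** For $d\in\mathbb Z$, put $\gamma_d=\nu\big([(d-1)n,(d+1)n)\big)$. Then $\sum_d\gamma_d=2$, and any $H$ consecutive terms sum to at most
$$q:=2Q\big((H+1)n\big).$$
For $k\in\mathbb Z$, define
$$F_k(x)=\exp\Big(\frac1q\sum_{j=1}^N\gamma_{j-k}\big(M'_j(x)-5\big)\Big).$$
We claim that $\mathsf EF_k(\xi)\le1$. This is a case of the inequality of Finner (1992), and we give a direct proof.

Lay half-open intervals of lengths $\gamma_{j-k}/q$, for $j\in[N]$, end to end. Let $U$ be uniform on $[0,1)$, and let $\mathcal J$ be the set of indices whose intervals meet $U+\mathbb Z$. Then $\Pr(j\in\mathcal J)=\gamma_{j-k}/q$.

Any $H$ consecutive intervals have total length at most one, so distinct members of $\mathcal J$ differ by at least $H$. For fixed $U$, the variables $M'_j(\xi)$ with $j\in\mathcal J$ therefore depend on disjoint blocks and are independent. Jensen's inequality and (4) give
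$$\mathsf EF_k(\xi)\le\mathsf E_U\prod_{j\in\mathcal J}\mathsf Ee^{M'_j(\xi)-5}\le1.$$

**Step 3: the strategy.** Let $\mathcal K$ be the set of integers $k$ with $\sum_{j=1}^N\gamma_{j-k}\ge1/K$. These sums total $2N$ over all $k$, so $|\mathcal K|\le2NK$. Apply Lemma 4 to the convex nondecreasing function
$$F=\sum_{j=1}^Ne^{M_j}+\sum_{k\in\mathcal K}F_k.$$
Since $\mathsf EF(\xi)\le e^5N+2NK\le e^5NK$, Learner guarantees $F(r_i)\le e^L$ for every $i$.

In particular, $M_j(r_i)\le L$ for all $j$, and so $Y_{i,t}\le L$ for all $t$. Every interval $I$ with more than $Ln$ rounds satisfies
$$\sum_{t\in I}(\eta r_{i,t}-2\eta^2)\le L-|I|/n<0.$$
Such an interval cannot attain the maximum that defines a streak. It follows that $Y_{i,t}\le M'_j(r_i)$ whenever $t$ is in block $j$.

Now fix an integer $\theta$, and choose $k$ with $\theta\in((k-1)n,kn]$. For $t$ in block $j$, the difference $t-\theta$ lies in $[(j-k-1)n,(j-k+1)n)$. Thus
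$$\sum_{t=1}^{T-1}\nu(t-\theta)Y_{i,t}\le\sum_{j=1}^N\gamma_{j-k}M'_j(r_i).$$
If $k\in\mathcal K$, the bound $F_k(r_i)\le e^L$ shows that the right side is at most $10+qL$. If $k\notin\mathcal K$, it is at most $L/K$. So Lemma 2 applies with $A=10+qL+L/K$.

Finally, $(H+1)n=O(T\log K/S)=O(T/b)$, which gives $mq=O(mQ(T/b))=O(b)$. Hence $mA+L=O(S)$. Since also $\eta^2T\le2S$, the expected regret is $O(S/\eta)=O(\sqrt{TS})$. ∎
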